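# A short proof of selection consistency for two-stage sequential conditional selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Jiang (2020) proposed two-stage sequential conditional selection (TSCS) for sparse multivariate regression. Their main theorem states that both stages recover the support of the coefficient matrix. We give a short proof based on one deterministic argument, valid for arbitrary noise, which carries either stage to the true support. Only the next step then needs a tail bound. The consistency theory of the extended BIC is not used, and the identifiability condition imposed for it is dropped. The theorem is false as printed. We prove both parts with conditions on the margin, scale and penalty added, and show by examples that none of these can be omitted.

**Keywords** Extended BIC · Multivariate regression · Orthogonal matching pursuit · Precision matrix · Selection consistency

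## 1 Introduction

This article concerns the model

$$Y=X\mathcal B+E, \tag{1}$$

in which $X$ is a fixed $n\times p$ design, $\mathcal B$ is a sparse $p\times q$ matrix, and the rows of $E$ are independent $N_q(0,\Sigma)$ vectors. The dimensions may grow with $n$. The TSCS procedure of Chen and Jiang (2020) first selects covariates for each response separately. It then estimates $\Omega=\Sigma^{-1}$, adjusts each response by the residuals of the others, and selects again. Their Theorem 1 asserts that each stage finds all $q$ supports with probability tending to one.

The selection rule is orthogonal matching pursuit, stopped by the extended BIC (EBIC) of Chen and Chen (2008). Earlier analyses of such rules follow two lines.

The first line studies the greedy path and the criterion separately. Luo and Chen (2011, 2014) treated the path for one response, and Luo and Chen (2013) proved that EBIC prefers the true model to all models of comparable size. Chen and Jiang (2020) follow this line with three probability estimates, each uniform over the responses: the path contains the true model, EBIC decreases until it gets there, and EBIC is consistent. A similar argument is then made for the second stage. Our comparison is with their published outline and the univariate proofs; their supplement was not available to us.

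The second line starts from the noiseless analysis of Tropp (2004). It fixes an event on which the noise is small and then argues deterministically; see Zhang (2009), Cai and Wang (2011) and Amiraz et al. (2021). Kallummil and Kalyani (2018) handle an unknown variance through ratios of successive residual norms. These papers use conditions on the design alone and other stopping rules, and they do not treat a response built from an estimated precision matrix.

We adopt the deterministic approach, including Zhang's idea of measuring the noise relative to the true support. The proof of Chen and Jiang is shortened in three ways.

1. One norm controls the noise at every subset of the true support. Correct selection and the decrease of EBIC follow together, without probability estimates along the path.
2. The algorithm stops at the first increase of EBIC, so only one-covariate extensions of the true model matter. The consistency theorem for EBIC is unnecessary.
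3. The path argument assumes no distribution for the noise and need not be repeated in the second stage. The error in $\hat\Omega$ is bounded by one trace identity.

The printed theorem lacks hypotheses, so we prove a corrected statement. Section 3 lists the changes and identifies the one restriction that we have not shown to be needed. As in the original, recovery of the graph of $\Omega$ is a hypothesis of the second part. Chen and Jiang's separate theorem on that graph is neither used nor reproved.

Section 2 recalls the procedure, and Sect. 3 states the results. Section 4 contains the proofs and Sect. 5 the counterexamples.

## 2 The two-stage sequential conditional selection procedure

We begin with notation. The columns of $Y,X,\mathcal B,E$ are $y_j,x_k,\beta_j,e_j$, and $\mu_j=X\beta_j$. Each $x_k$ is centered, with $\|x_k\|^2=n$. The support of $\beta_j$ is $s_{0j}$, its size satisfies $1\le p_{0j}<p$, and $p_0=\max_jp_{0j}$. Throughout, $p\to\infty$.

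Let $X(s)$ be the submatrix with columns in $s$, and let $H(s)$ be the orthogonal projection on its span. Put

$$H_j=H(s_{0j}),\qquad H_{jk}=H(s_{0j}\cup\{k\}),\qquad U=\bigcup_js_{0j}.$$

Let $v_{jk}$ be the unit vector along $(I-H_j)x_k$, or zero if that vector vanishes. Write $\sigma_j^2=\Sigma_{jj}$, $\tau_j^2=1/\omega_{jj}\le\sigma_j^2$, $\xi_{jl}=-\omega_{jl}/\omega_{jj}$ and $\mathcal T_0=\{(j,l):\omega_{jl}\ne0\}$.

*The $\mathcal B$-step.* For a response $y$, define

$$\mathrm{RSS}(s)=\|[I-H(s)]y\|^2,\qquad \mathrm{EBIC}(s)=n\ln\mathrm{RSS}(s)+L|s|,$$

where $L=\ln n+2\gamma\ln p>0$ and $\gamma$ is bounded above. Start from $s=\emptyset$, and repeatedly add the indices $k\notin s$ that maximize $|x_k^\top[I-H(s)]y|$. The first addition is always accepted. When a later addition increases EBIC, discard it and stop. Chen and Jiang implement the boundary value $\gamma_0=1-\ln n/(2\ln p)$, for which $L=2\ln p$.

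*The $\Omega$-step.* The input is a residual matrix $Z=(z_1,\dots,z_q)$. A sequential rule selects a graph $\hat{\mathcal T}$, which we take to include the diagonal. With $S=Z^\top Z/n$, the estimate $\hat\Omega$ maximizes the Gaussian log-likelihood of the residuals, $\ln\det\Theta-\operatorname{tr}(S\Theta)$, over positive definite $\Theta$ vanishing outside $\hat{\mathcal T}$.

**TSCS algorithm**

*Stage I.* Apply the $\mathcal B$-step to each $y_j$ to obtain $\hat s_{0j}^{\rm M}$. Apply the $\Omega$-step to the residuals $z_j=[I-H(\hat s_{0j}^{\rm M})]y_j$ to obtain $\hat{\mathcal T}_0^{\rm M}$ and $\hat\Omega$.

*Stage II.* With $\hat\xi_{jl}=-\hat\omega_{jl}/\hat\omega_{jj}$, apply the $\mathcal B$-step to each $\hat y_j=y_j-\sum_{l\ne j}\hat\xi_{jl}z_l$ to obtain $\hat s_{0j}^{\rm C}$.

A final update of $\hat\Omega$ does not affect these sets.

## 3 Theoretical properties of TSCS

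Define

$$\Gamma_j(k,s)=\tfrac1nx_k^\top[I-H(s)]\mu_j,\qquad \lambda_j=\lambda_{\min}\big[\tfrac1nX(s_{0j})^\top X(s_{0j})\big],\qquad b_j=\lambda_j\min_{k\in s_{0j}}|\beta_{jk}|.$$

Chen and Jiang impose four conditions.

**A1** $\ln p=O(n^\kappa)$ and $p_0=O(n^c)$, with $0<\kappa<1/3$ and $0<c<1/6$.

**A2** $\max_{k\notin s_{0j}}|\Gamma_j(k,s)|<\max_{k\in s_{0j}\setminus s}|\Gamma_j(k,s)|$ for all $j$ and $s\subsetneq s_{0j}$.

**A3** $\min_jb_j\ge Cn^{-1/6+\delta}$ for some $C,\delta>0$.

**A4** For a fixed $k_0>1$, $\|[I-H(s)]\mu_j\|^2/(p_{0j}\ln p)\to\infty$ uniformly over $j$ and $s\not\supset s_{0j}$ with $|s|\le k_0p_{0j}$.

We do not need A4. For the first stage we add the following.

**C1** (margin) The left side of A2 is at most $1-n^{-\delta}$ times its right side.

**C2** (scale) $\max_j\sigma_j=O(1)$ and $\min_j\lambda_j\ge n^{-1/3}$.

**C3** (penalty) $pq\,e^{-L/2}/\sqrt L\to0$.

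Condition C1 is weaker than the fixed ratio below one assumed by Luo and Chen (2011). Bounded variances are assumed in Lemma 1 of Chen and Jiang. The bound on $\lambda_j$ follows from A3 for large $n$, unless all nonzero coefficients of some response exceed $n^{1/6}$ in absolute value.

At $\gamma=\gamma_0$, condition C3 says that $q=o(\sqrt{\ln p})$. It also holds if $q=O(\ln p)$ and $\gamma\ge1-\ln n/(3\ln p)$, or if $q=O(p^\epsilon)$ and $\gamma\ge\gamma_0+\epsilon$.

The second stage needs its own penalty condition. Since $z_l$ is orthogonal to $X(s_{0l})$, subtracting it removes no noise in those directions, although it lowers the residual variance against which EBIC measures a gain. This effect is described by the centered normal variables

$$\zeta_{jk}=\tau_j^{-1}v_{jk}^\top\Big[e_j-\sum_{l\ne j}\xi_{jl}(I-H_l)e_l\Big],$$

which involve no estimated quantity. Put

$$K=\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)},\qquad M=L+q^2+Kqp_0,\qquad \eta_n=\frac{M\ln n}{\sqrt n}.$$

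**C4** (second-stage penalty) $\eta_n<\sqrt L$ and $P(\max_{j,k}|\zeta_{jk}|>\sqrt L-\eta_n)\to0$.

Proposition 1 below verifies C4 under explicit conditions.

**Theorem 1** *Assume A1–A3 and C1–C3.*

(i) $P(\hat s_{0j}^{\rm M}=s_{0j},\ j=1,\dots,q)\to1$.

(ii) *If also $P(\hat{\mathcal T}_0^{\rm M}=\mathcal T_0)\to1$ and C4 holds, then* $P(\hat s_{0j}^{\rm C}=s_{0j},\ j=1,\dots,q)\to1$.

The theorem becomes false if any one of C1–C4 is deleted, even when A4 is assumed (Sect. 5). The threshold $\sqrt L$ in C4 is sharp up to $\eta_n$ (Remark 1). The one restriction that we have not shown to be needed is $\eta_n<\sqrt L$, which limits $q$ and $K$ in part (ii). It holds when $q=O(\ln p)$ and $K=O(n^{1/6})$. For comparison, Chen and Jiang assume $q=o(\ln p)$ to obtain the graph hypothesis of part (ii).

The proof has two steps in each stage: the algorithm reaches the true support, and it rejects the next addition. The first step is the following lemma.

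**Lemma 1** *Assume A1–A3, C1 and C2. Let $u_1,\dots,u_q$ be any random vectors satisfying*

$$\max_{j,k}\|H_{jk}u_j\|=o_P(n^{1/3}),\qquad \max_j\|u_j\|=O_P(\sqrt n). \tag{2}$$

*With probability tending to one, for every $j$, the $\mathcal B$-step applied to $\mu_j+u_j$ reaches and accepts $s_{0j}$.*

To apply it in the second stage we need a bound on $\hat\Omega$. The next lemma is an instance of the standard self-concordance estimate for $-\ln\det$ (Nesterov and Nemirovskii 1994); a direct proof is given below.

**Lemma 2** *Suppose that $S$ is positive definite and $\hat{\mathcal T}=\mathcal T_0$. Put $A=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$ and $W=\Omega^{1/2}S\Omega^{1/2}$. If $\|W-I\|_F\le1/2$, then $\|A-I\|_F\le2\|W-I\|_F$.*

Finally, we give sufficient conditions for C4.

**Proposition 1** *Assume A1, C3, $q=O(\ln p)$ and $K=O(n^{1/6})$. Then C4 holds in each of the following cases, where $\epsilon>0$ is fixed.*

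(a) *$L\ge(2+\epsilon)\ln p$ and $K(p_0+\ln q)=o(L)$.*

(b) *$L\ge(2+\epsilon)K\ln p$.*

(c) *$K=O(1)$, $q=O(\sqrt L)$, $\ln p_0=o(L)$ and $\max_{j,l}\max_{k\notin U}\|H_lv_{jk}\|^2=O(1/L)$.*

Cases (a) and (b) impose nothing further on the design. For bounded $K$, case (a) covers every $\gamma$ that exceeds $\gamma_0$ by a fixed amount, provided $p_0=o(\ln p)$. This includes the growth rates $p_0\asymp n^{0.16}$ and $\ln p\asymp n^{0.3}$ of Chen and Jiang's simulations. Case (b) allows every $p_0$ in A1, and case (c) allows $\gamma=\gamma_0$.

## 4 Proofs

By A1, $L=O(n^\kappa)$. Under C3, $L\to\infty$ and $\ln(pq)\le L$ for large $n$.

We use two standard tail bounds, the second from Lemma 1 of Laurent and Massart (2000):

$$P(|N(0,1)|\ge t)\le e^{-t^2/2}/t,\qquad P(\chi_m^2\le m-2\sqrt{mx})\le e^{-x}. \tag{3}$$

Also, if $w_1,\dots,w_N$ are centered Gaussian vectors whose covariance matrices have trace at most $a$ and norm at most $b$, then

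$$\mathbb E\max_i\|w_i\|^2\le2a+4b\ln N. \tag{4}$$

Indeed, $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ gives $\mathbb E\exp\{\|w_i\|^2/(4b)\}\le e^{a/(2b)}$. Sum over $i$ and apply Jensen's inequality.

### 4.1 The two lemmas

*Proof of Lemma 1.* Fix $j$ and suppress it from the notation. Take any $s\subsetneq s_0$, and put

$$t=s_0\setminus s,\qquad g=\max_{k\in t}|\Gamma(k,s)|,\qquad D=\|[I-H(s)]\mu\|^2/n.$$

The vector $[I-H(s)]\mu$ is a combination of the columns of $X(s_0)$ whose coefficients on $t$ are $\beta_t$. Hence, as in Luo and Chen (2011, (3.5)–(3.6)),

$$\lambda\|\beta_t\|^2\le D=\sum_{k\in t}\beta_k\Gamma(k,s)\le g\|\beta_t\|_1.$$

Using $\|\beta_t\|^2\ge\|\beta_t\|_1\min_{k\in t}|\beta_k|$ and $\|\beta_t\|_1^2\le p_0\|\beta_t\|^2$, we obtain

$$g\ge b,\qquad D\le p_0g^2/\lambda. \tag{5}$$

Let $r=[I-H(s)](\mu+u)$. For every $k$, the vector $[I-H(s)]x_k$ lies in the range of $H_{jk}$ and has norm at most $\sqrt n$. Therefore

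$$|x_k^\top r/n-\Gamma(k,s)|\le\|H_{jk}u\|/\sqrt n.$$

The right side does not depend on $s$. By (2), with probability tending to one it is below $Cn^{-1/6}/2$ for all $j,k$, and this is at most $n^{-\delta}g/2$ by A3 and (5). On this event, C1 forces every maximizer $k$ to lie in $t$, and $|x_k^\top r|\ge ng/2$.

The enlarged set $s'$ is thus contained in $s_0$. The residual sum of squares falls by at least $(x_k^\top r)^2/n\ge ng^2/4$, while $\mathrm{RSS}(s)\le2nD+2\|u\|^2$. By (5) and $\ln x\ge1-1/x$,

$$n\ln\frac{\mathrm{RSS}(s)}{\mathrm{RSS}(s')}\ge\frac{n}{8\{p_0/\lambda+\|u\|^2/(nb^2)\}}.$$

The denominator does not depend on $s$ and is $O_P(p_0n^{1/3})$ uniformly in $j$. The penalty rises by at most $p_0L$, and $p_0^2Ln^{1/3}=o(n)$ by A1. So, with probability tending to one, every step from a proper subset of any $s_{0j}$ stays within $s_{0j}$ and lowers EBIC. ∎

*Proof of Lemma 2.* The likelihood is stationary at $\hat\Omega$ in the feasible direction $\hat\Omega-\Omega$. Thus $\operatorname{tr}[(\hat\Omega-\Omega)(\hat\Omega^{-1}-S)]=0$, or equivalently

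$$\operatorname{tr}[(A-I)(I-A^{-1})]=\operatorname{tr}[(A-I)(I-W)].$$

Let $d=\|A-I\|_F$. The eigenvalues $a_i$ of $A$ lie in $(0,1+d]$, so the left side equals $\sum_i(a_i-1)^2/a_i\ge d^2/(1+d)$. The right side is at most $d\|W-I\|_F$. Hence $d\le(1+d)\|W-I\|_F$, and the claim follows. ∎

### 4.2 Proof of Theorem 1

At $s_{0j}$, the residual of $\mu_j+u_j$ is $r_j=(I-H_j)u_j$. Adding $k$ lowers its squared norm by $(v_{jk}^\top u_j)^2$. This addition is rejected exactly when

$$(v_{jk}^\top u_j)^2<(1-e^{-L/n})\|r_j\|^2. \tag{6}$$

It therefore suffices, in each stage, to verify (2) and to show that (6) holds for all $j,k$ with probability tending to one. Ties at this last step are dealt with at the end.

*Part (i).* Here $u_j=e_j$. By (4),

$$\max_{j,k}\|H_{jk}e_j\|^2=O_P(p_0+L),\qquad\max_j\|e_j\|^2=O_P(n), \tag{7}$$

which gives (2). By (3), outside an event of probability at most $qe^{-L}\to0$, every $j$ satisfies

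$$(1-e^{-L/n})\frac{\|r_j\|^2}{\sigma_j^2}\ge L\Big(1-\frac L{2n}\Big)\Big(1-\frac{p_0}n-2\sqrt{\frac Ln}\Big)\ge L-1$$

for large $n$, because $L^3=o(n)$ and $Lp_0=o(n)$. Each $v_{jk}^\top e_j/\sigma_j$ is standard normal or zero. The probability that one of their squares reaches $L-1$ is $O(pq\,e^{-L/2}/\sqrt L)$, which tends to zero by C3. This proves (i).

*Part (ii).* Run the second stage with $s_{0j}$ and $\mathcal T_0$ in place of their first-stage estimates. By (i) and the graph hypothesis, this changes the output with probability $o(1)$. Now $Z=E-R$, where $R=(H_1e_1,\dots,H_qe_q)$.

By C4, $M\le\sqrt{nL}=o(n^{2/3})$. In particular $|U|+q=o(n)$, so $[I-H(U)]Z=[I-H(U)]E$ has full column rank almost surely. Hence $S$ is positive definite, and $\hat\Omega$ exists and is unique.

Put

$$G=E\Omega^{1/2},\qquad F=R\Omega^{1/2},\qquad Q=Z\Omega^{1/2}=G-F.$$

The entries of $G$ are independent standard normal variables, and

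$$\mathbb E\|G^\top G/n-I\|_F^2=q(q+1)/n,\qquad \mathbb E\|F\|_F^2\le\frac{\sum_j\sigma_j^2p_{0j}}{\lambda_{\min}(\Sigma)}\le Kqp_0.$$

In particular, the operator norm of $G$ is $O_P(\sqrt n)$. Expand $W=Q^\top Q/n$, and apply (4) to the matrices $H_{jk}G$ with $a=q(p_0+1)$ and $b=1$. This gives

$$\|W-I\|_F=O_P(\sqrt{M/n}),\qquad\max_{j,k}\|H_{jk}Q\|_F=O_P(\sqrt M). \tag{8}$$

Let $\theta_j$ be $\tau_j$ times the $j$th column of $\Omega^{1/2}$; it is a unit vector. Put $\hat\theta_j=A\theta_j/(\theta_j^\top A\theta_j)$. By Lemma 2,

$$\max_j\|\hat\theta_j-\theta_j\|=O_P(\sqrt{M/n}). \tag{9}$$

Since $\hat\Omega=\Omega^{1/2}A\Omega^{1/2}$, the noise $u_j=\hat y_j-\mu_j$ is

$$u_j=H_je_j+Z\hat\Omega_{\cdot j}/\hat\omega_{jj}=H_je_j+\tau_jQ\hat\theta_j.$$

Similarly, $\zeta_{jk}=v_{jk}^\top Q\theta_j$. Condition (2) now follows from (7)–(9), because $\sqrt M=o(n^{1/3})$. Moreover, uniformly in $j,k$,

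$$\frac{v_{jk}^\top u_j}{\tau_j}=\zeta_{jk}+O_P\Big(\frac M{\sqrt n}\Big),\qquad \frac{\|r_j\|^2}{n\tau_j^2}=\hat\theta_j^\top W\hat\theta_j-\frac{\|H_jQ\hat\theta_j\|^2}n=1+O_P\Big(\sqrt{\frac Mn}\Big).$$

Take square roots in (6) and use $L\le M$. The inequality becomes

$$|\zeta_{jk}|<\sqrt L+O_P(M/\sqrt n), \tag{10}$$

with a remainder that is uniformly $o_P(\eta_n)$. By C4, it holds for all $j,k$ with probability tending to one. This proves (ii).

*Ties.* A tie between $k$ and $l$ at $s_{0j}$ means that $w^\top u_j=0$ for one of the vectors $w=(I-H_j)(x_k\pm x_l)$. If $w=0$, the two columns add the same direction. Admitting both only raises the penalty, so (6) still ensures rejection. If $w\ne0$, the event has probability zero, which is clear in the first stage.

In the second stage, let $V$ be the orthogonal complement of $X(s_{0j})$ and the $z_i$, $i\ne j$. Almost surely $w\not\perp V$, since the $z_i$ remain linearly independent after $w$ and $X(U)$ are projected out. Let $z$ be the projection of $e_j$ on $V$, and condition on $(e_i)_{i\ne j}$, $e_j-z$ and $\|z\|$. This fixes $S$, and hence $\hat\Omega$. Then $w^\top u_j$ is $w^\top z$ plus a constant, and $z$ has a density on a sphere in $V$. Thus $w^\top u_j$ has no atom. ∎

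**Remark 1** Keep the hypotheses of (ii), except for the probability statement in C4. Suppose that for each response the irrelevant covariates are orthogonal to the relevant ones, and that no two columns agree up to sign. The next covariate is then the almost surely unique maximizer of $|v_{jk}^\top u_j|$. By (10), the conclusion of (ii) implies $P(\max_{j,k}|\zeta_{jk}|>\sqrt L+\eta_n)\to0$.

### 4.3 Proof of Proposition 1

Since $q=O(L)$, condition A1 gives

$$\eta_n/\sqrt L=O\{(L^{3/2}+Kp_0\sqrt L)\ln n/\sqrt n\}\to0.$$

Fix $j$ and put $a=\Omega^{1/2}\theta_j$. For any orthogonal projections $P_l$,

$$\operatorname{Cov}\Big(\sum_la_lP_le_l\Big)\preceq\lambda_{\max}(\Sigma)\sum_la_l^2P_l,\qquad\lambda_{\max}(\Sigma)\sum_la_l^2\le K. \tag{11}$$

Taking $P_l=I-H_l$ gives $\operatorname{Var}\zeta_{jk}\le K$. By (3), $\max|\zeta_{jk}|\le\sqrt{2K\ln(pq)}$ with probability tending to one. As $\ln(pq)\sim\ln p$, this proves (b).

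For (a), write $\zeta_{jk}=v_{jk}^\top G\theta_j-v_{jk}^\top F\theta_j$. With probability tending to one, the first terms are all at most $\sqrt{2\ln(pq)}$ in absolute value. By (11) with $P_l=H_l$, and (4),

$$\max_j\|F\theta_j\|^2=O_P\{K(p_0+\ln q)\}=o_P(L).$$

This proves (a).

In case (c), $M=O(L+p_0\sqrt L)$, so $\eta_n\sqrt L\to0$ and $(\sqrt L-\eta_n)^2\ge L-1$ eventually. The two terms of $\zeta_{jk}$ are independent: $G\theta_j$ is independent of $(e_l)_{l\ne j}$, and $v_{jk}^\top F\theta_j$ does not involve $e_j$. For $k\notin U$, (11) therefore gives $\operatorname{Var}\zeta_{jk}\le1+O(1/L)$. At most $q^2p_0$ pairs have $k\in U$, and their variances are at most $K$. The probability in C4 is thus

$$O(pq\,e^{-L/2}/\sqrt L)+O(q^2p_0e^{-(L-1)/(2K)})\to0.\qquad∎$$

## 5 Counterexamples

Let $w_1,\dots,w_{n-1}$ be centered orthogonal vectors of squared norm $n$. In Examples 1–3, unless stated otherwise, $p=n-1$, $x_k=w_k$, $q=1$, $\Sigma=I$ and $\gamma=\gamma_0$. Each satisfies A1–A4 and violates only the named condition among C1–C3. For A4, use

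$$\|[I-H(s)]\mu_j\|^2\ge\lambda_{\min}(X^\top X)\min_{k\in s_{0j}}\beta_{jk}^2\qquad(s\not\supset s_{0j}).$$

**Example 1** (C1) Let $a=1/2-1/n$, $x_3=a(w_1+w_2)+\sqrt{1-2a^2}\,w_3$ and $\mu=x_1+x_2$. Condition A2 holds because $2a<1$. With $g_k=w_k^\top e/\sqrt n$, the first three scores $x_k^\top y/\sqrt n$ are

$$\sqrt n+g_1,\qquad\sqrt n+g_2,\qquad\sqrt n+(g_1+g_2)/2+g_3/\sqrt2+o_P(1).$$

The third exceeds the other two with probability tending to $P(g_3>|g_1-g_2|/\sqrt2)=1/4$. An irrelevant covariate then enters and is never removed.

**Example 2** (C2) If $\mu=x_1$ and $\sigma=n$, the first step selects $x_1$ with probability tending to zero. So the variance bound cannot be omitted.

For the eigenvalue bound, take $\sigma=1$, $x_{1,2}=\sqrt{1-n^{-2}}\,w_1\pm w_2/n$ and

$$\mu=n^2(x_1-x_2+x_3)=2nw_2+n^2w_3.$$

Here $\lambda=2n^{-2}$ and $b=2$. With probability tending to one, $x_3$ enters first. The residual sum of squares is then asymptotic to $4n^3$, and the next covariate lowers it by $O_P(n)$. The algorithm stops at $\{3\}$.

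**Example 3** (C3) Let $q=\lfloor(\ln p)^{3/4}\rfloor$ and $\mu_j=x_1$ for all $j$. By Chebyshev's inequality, $\max_j\|e_j\|^2\le n(1+1/L)$ with probability tending to one. By (6), success then requires $(p-1)q$ independent $\chi_1^2$ variables to lie below $L+1$. This has probability tending to zero, since

$$(p-1)q\,P(\chi_1^2\ge L+1)\asymp q/\sqrt{\ln p}\to\infty.$$

**Example 4** (C4) Here the first stage is consistent and the second is not. Take $\gamma=\gamma_0$ and $q=2$, with unit variances and correlation $0.9$. Let $m=\lfloor\log_2n\rfloor-1$. Relabel some of the orthogonal vectors as $w_0,\dots,w_m$ and $w_\alpha$, $\alpha\in\{-1,1\}^m$. The covariates are $w_0,\dots,w_m$ and

$$x_\alpha=\frac1{\sqrt2}\Big(\frac1{\sqrt m}\sum_{l=1}^m\alpha_lw_l+w_\alpha\Big),$$

so $L\sim2m\ln2$. Let $\mu_1=w_0$ and $\mu_2=\sum_{l=1}^m2^{-l/12}w_l$.

Conditions A1, A3 (with $\delta=1/12$), C2 and C3 are immediate. For the first response, A2, A4 and C1 follow from orthogonality. For the second, summing a geometric series bounds the ratio of the two sides of A2 by $18/\sqrt{2m}$, which gives A2 and C1 for large $n$. If $s$ omits $w_l$, then $w_l-m^{-1/2}\sum_{\alpha\in s}\alpha_lw_\alpha$ is orthogonal to $X(s)$. Projecting $\mu_2$ on this vector gives

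$$\|[I-H(s)]\mu_2\|^2\ge\frac{n^{5/6}}{1+|s|/m},$$

so A4 holds.

The first stage is consistent by Theorem 1(i). Its $\Omega$-step has one candidate edge, which it accepts if $-2n\ln(1-\hat\rho^2)$ exceeds a penalty of order $\ln n$ (Chen and Jiang 2020, (10)). The residual correlation $\hat\rho$ tends to $0.9$, so the graph hypothesis holds.

In the second stage, $u_1=e_1-\hat\xi_{12}z_2$, where $\hat\xi_{12}\to0.9$ and $\|r_1\|^2/n\to0.19$ in probability. For $1\le l\le m$ we have $w_l^\top z_2=0$. Choose $\alpha_l=\operatorname{sign}(w_l^\top e_1)$. This choice is independent of the projections of $E$ on the vectors $w_\alpha$, so

$$\frac{(x_\alpha^\top u_1)^2}n=\frac12\Big(\frac1{\sqrt{mn}}\sum_{l=1}^m|w_l^\top e_1|+O_P(1)\Big)^2=\frac m\pi\{1+o_P(1)\}.$$

All candidates are orthogonal to $w_0$, so the selected one gains at least this much. The right side of (6) is $(0.38\ln2)\,m\{1+o_P(1)\}$, and $0.38\ln2<1/\pi$. The second stage therefore fails with probability tending to one.

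For any larger bounded $\gamma$, the same happens with a fixed correlation close enough to one. Thus $o(L)$ cannot be replaced by $O(L)$ in Proposition 1(a).
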